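# Sharp Overshoot Bounds for Ramp-and-Hold Secondary Control of Distributed Energy Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampled-data secondary controller updates inverter voltages once per period $T$ through a linear ramp of length $\Delta$. We determine how much such updates can amplify a frequency disturbance, in the worst case over all networks and all set-point sequences in a voltage band of ratio $\rho\le1.4$. The model is the lossless droop model of Khatana, Chakraborty and Salapaka, which is linear in the angles. The power filters have a common time constant $\tau$, and the voltages are treated as inputs. Put $h=\tau\ln\rho$. For $T<h$ the amplification is unbounded for every $\Delta<T$. For $T\ge2h$ it is bounded even without a ramp. For $T_0<T<2h$, where $T_0=h(1+O(\rho-1))$, it has exact order $(T/\Delta)^{1-T/(2h)}$. In this window every network is exponentially stable, yet without a ramp the worst amplification on $n$ buses is $e^{\Theta(n)}$. The lower bounds come from ladders with geometrically graded lines in which each voltage rises only once. The range $h\le T\le T_0$ remains open for $\Delta>0$.

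## I. Introduction

Grid-forming distributed energy resources (DERs) set their frequency and voltage by droop laws, and a secondary controller corrects the voltage references. In the scheme of Khatana, Chakraborty and Salapaka [1], [2], each correction is computed from sampled measurements while the old value is held, and is then applied through a linear ramp. Since active power flows depend on the voltages, every update changes the stiffness of the phase-frequency dynamics.

Theorem 4 of [1] states an input-to-state stability (ISS) estimate for these dynamics. Its overshoot constant $\kappa$ comes from a Lyapunov equation at fixed voltages, so the argument does not account for the updates. For plug-and-play operation one wants an estimate that does account for them and whose overshoot does not depend on the network. This paper finds how small that overshoot can be, and what the ramp contributes.

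Earlier analyses of time-varying coupling mainly ask whether stability holds. Periodic coupling causes parametric resonance in oscillator networks [3], [4]. Popov-type arguments [5] give stability under a pointwise rate limit, which here requires $\Delta\ge\tau(\rho-1)$. Freedman and Zames [6] replace this by an average logarithmic rate for one scalar gain. A dwell-time argument [7] with the energy suggests the sufficient condition $T>2h$. These results neither show that $2h$ is necessary nor quantify the overshoot below it.

For a band of ratio $\rho\le1.4$, identical power filters and periodic sampling, we prove that:

i) without a ramp, a network-independent overshoot bound exists if and only if $T\ge2h$;

ii) for $T_0<T<2h$, any ramp restores such a bound, and the best one has order $(T/\Delta)^{1-T/(2h)}$;

iii) for $T<h$, no ramp of length $\Delta<T$ does so; and

iv) for $T>T_0$, the overshoot is bounded without a ramp if one common signal drives all voltages with positive gains.

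The examples use no periodic forcing. An oscillation is handed from line to line, and each line is stiffened while it carries the oscillation. This is related to energy accumulation in space-time composites [8]. The upper bounds use the classical action variable [9], operator monotonicity through Stieltjes functions [10], the matrix geometric mean [11], and a frequency splitting in the spirit of [12].

The voltages in the examples are prescribed. We do not claim that the optimizer of [1] generates them, and iv) identifies a case in which it cannot.

## II. Control Setup

Consider $n\ge2$ grid-forming DERs on a connected network with line weights $w_{ik}=w_{ki}\ge0$, the magnitudes of the susceptances, and droop coefficients $r_i>0$. The model of [1] with identical active-power filters is

$$
\dot\delta_i=\omega_i,\qquad
\tau\dot\omega_i=-(\omega_i-\overline\omega)-r_i\Big[G_{ii}V_i^2+\sum_kw_{ik}V_iV_k(\delta_i-\delta_k)-P_i^{\rm gfl}\Big],\tag{1}
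$$

$$
V_i=\overline V+\frac{u_i}{1+\beta_{V_i}}-r_{V_i}\frac{1+\beta_{Q_i}}{1+\beta_{V_i}}\,\overline Q_i .\tag{2}
$$

Here $u_i$ is the secondary input and $\overline Q_i$ is the filtered reactive power. From now on, time is measured in units of $\tau$, and voltage is scaled so that the band is $[1,\rho]$. Throughout,

$$
1<\rho\le1.4,\qquad h:=\ln\rho,\qquad T_0:=\tfrac12\big(e^{2(\rho-1)}-1\big).
$$

Then $h<T_0<2h$. The second inequality holds because $2h-T_0$ is concave in $\rho$, vanishes at $1$, and is positive at $1.4$.

Let $t_s=sT$ and $0\le\Delta<T$. A voltage signal is **admissible** if each $V_i$ takes values in $[1,\rho]$, is constant on each *hold* $[t_s,t_{s+1}-\Delta]$, and is affine on each *ramp* $[t_{s+1}-\Delta,t_{s+1}]$. For $\Delta=0$ the ramp is a right-continuous jump. These are the in-band voltages that (2) produces from ramp-and-hold inputs when $\beta_{Q_i}=-1$.

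Let $R=\operatorname{diag}(r_i)$, and let $x$ be the orthogonal projection of $R^{-1/2}\delta$ onto $\mathcal X=(R^{-1/2}\mathbf 1)^\perp$. With $v=\dot x$, the relative dynamics on $\mathcal X$ are

$$
\ddot x+\dot x+K(t)x=f(t),\qquad
\langle Kx,x\rangle=\tau\sum_{i<k}w_{ik}V_iV_k\big(\sqrt{r_i}\,x_i-\sqrt{r_k}\,x_k\big)^2 .\tag{3}
$$

The input $f$ collects the remaining terms of (1), and $K\succ0$ on $\mathcal X$. The weighted average frequency obeys a stable scalar equation that does not involve $K$, so we omit it.

The **overshoot** of a network under a given voltage signal is

$$
\sup\Big\{\frac{\|v(t)\|}{\|v(t_*)\|}:\ t\ge t_*\ge0,\ f=0,\ x(t_*)=0,\ v(t_*)\ne0\Big\}.
$$

It is the peak frequency response to a power impulse, and it equals $1$ for constant voltages. For identical droop coefficients, it bounds from below every $\kappa$ for which the estimate of [1, Theorem 4] holds from all initial times. Let $\Gamma_n(T,\Delta)$ be its supremum over admissible voltages and networks with at most $n$ buses, and let $\Gamma=\sup_n\Gamma_n$.

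## III. Stability Analysis

Put $B=K+\frac14I$ and $y=v+x/2$. We write $\lambda$ for an eigenvalue of $K$ and $\beta=\lambda+\frac14$. For a positive function $g$, define

$$
J_g=\langle g(B)y,y\rangle+\langle Bg(B)x,x\rangle,\qquad
D_g=\langle g(B)v,v\rangle+\langle Kg(B)x,x\rangle .
$$

Then $J_g-D_g=\langle g(B)x,y\rangle$. If $K$ is constant and $f=0$, direct differentiation gives

$$
\dot J_g=-D_g,\qquad \dot D_g=-2\langle g(B)v,v\rangle .\tag{4}
$$

For $g(\beta)=\beta^{p-1}$ we write $J_p$ and $D_p$. The **energy** is $H=J_1$, the **action** is $W=J_{1/2}$, and $D:=D_{1/2}$. In an eigenbasis of $K$, the bound $\beta\ge\frac14$ gives, for $\frac12\le p\le1$,

$$
\|v\|^2\le2H,\qquad J_p\le2H,\qquad|\langle x,y\rangle|\le W/2,\qquad D\le2W .\tag{5}
$$

Also $H=\|v\|^2$ when $x=0$.

### A. Upper Bounds on the Overshoot

We prove the upper bound under a rate condition that also allows drift. Let $\Delta>0$ and $\sigma\ge0$, and let $\ell$ rise affinely from $1$ to $\rho$ on each ramp. Set $\nu=\overline\nu=\sigma$ on holds, and

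$$
\nu=\sigma+\dot\ell/\ell,\qquad\overline\nu=\sigma+(\rho-1)/\Delta\qquad\text{on ramps}.
$$

Thus $\nu\le\overline\nu\le\rho\nu$. The integrals of $\nu$ and $\overline\nu$ over a period are $\eta=h+\sigma T$ and $\overline\eta=\rho-1+\sigma T$. The condition is that $V$ is Lipschitz and, for all $i$,

$$
1\le V_i\le\rho,\qquad-\overline\nu\le\dot V_i/V_i\le\nu\quad\text{a.e.}\tag{6}
$$

Admissible voltages satisfy (6) with $\sigma=0$. An in-band trajectory of (2) satisfies (6) if the steps of $u_i/(1+\beta_{V_i})$ are at most $1-1/\rho$ in magnitude and the last term of (2) changes at rate at most $\sigma$.

Let $K_1$ be the value of $K$ at $V\equiv\mathbf 1$. Applying (6) to each line in (3) gives

$$
K_1\preceq K\preceq\rho^2K_1,\qquad-2\overline\nu K\preceq\dot K\preceq2\nu K .\tag{7}
$$

Put $\Omega=\|\rho^2K_1+\frac14I\|^{1/2}$ and $\mu=\min\{1,\lambda_{\min}(K_1)\}$.

**Theorem 1.** *Assume (6) and $T>\frac12(e^{2\overline\eta}-1)$. Let*

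$$
p=\min\{1,\,T/(2\eta)\},\qquad M=\min\{T/\Delta,\,2\Omega\}.
$$

*There are $c,C>0$, depending only on $(\rho,T,\sigma)$, such that every solution of (3) satisfies, for $t\ge t_*$,*

$$
\sqrt{H(t)}\le\kappa e^{-\alpha(t-t_*)}\sqrt{H(t_*)}+\frac\kappa\alpha\sup_{[t_*,t]}\|f\|,\qquad
\kappa=CM^{1-p},\quad\alpha=\frac{c\mu}{\ln(eM)} .\tag{8}
$$

*If $f=0$, then also $H(t)\le C^nH(t_*)$. Both conclusions hold for admissible voltages with $\Delta=0$ and $T>T_0$, taking $\sigma=0$ and $M=2\Omega$.*

*Proof.* Take $f=0$ until Step 6. The constants $c,C$ may change from line to line. By (4) and (7),

$$
\dot H=-D_1+\langle\dot Kx,x\rangle\le2\nu H .\tag{9}
$$

So $H$ grows by at most $e^{2\eta}$ within a period, and we may take $t_*$ to be a sampling instant.

**Step 1: The action decays.** Let $\vartheta=(e^{2\overline\eta}-1)/(2T)<1$. On a period $[t_s,t_{s+1}]$, put

$$
E(t)=\exp\Big(2\int_{t_s}^t\overline\nu\Big),\qquad\Psi(t)=\int_{t_s}^t(\overline\nu-\vartheta)E .
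$$

We have $\Psi(t_s)=0$ and $\Psi(t_{s+1})\le\frac12(e^{2\overline\eta}-1)-\vartheta T=0$. Since $\overline\nu$ is nondecreasing on the period, $\dot\Psi$ can change sign only from negative to positive. Hence $\Psi\le0$.

By Lemma 1 in the Appendix, $D/E$ is nonincreasing. Integration by parts therefore gives

$$
\int_{t_s}^t(\overline\nu-\vartheta)D=\int_{t_s}^t\dot\Psi\,\frac DE\le0 .
$$

Lemma 2 gives $\dot W\le(\overline\nu-1)D$. Adding over periods, for all $t\ge t_s$ we obtain

$$
W(t)+(1-\vartheta)\int_{t_s}^tD\le W(t_s),\qquad\int_{t_s}^\infty(1+\overline\nu)D\le CW(t_s).\tag{10}
$$

In an eigenbasis, $W\le2D/\mu$. Also $\dot W\le2\overline\nu W$, so $W\ge e^{-2\overline\eta}W(t_{s+1})$ throughout the period. Thus (10) yields $(1+c\mu)W(t_{s+1})\le W(t_s)$, and

$$
W(t)\le Ce^{-c\mu(t-t_*)}W(t_*).\tag{11}
$$

**Step 2: $J_p$ stays bounded.** Since $T>\eta+\eta^2$, either $p=1$ or $p>(1+\eta)/2\ge\rho/(1+\rho)$. In both cases $p>\frac12$ and $(1-p)\overline\nu\le p\nu$.

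In one eigendirection, let $d=\beta^{-1/2}(v^2+\lambda x^2)$ be the contribution to $D$. Then

$$
\lambda\beta^{p-2}y^2\le\beta^{p-1}v^2+\lambda\beta^{p-2}\big(|xv|+x^2/4\big)\le\beta^{p-1}v^2+2d .
$$

Lemma 1 with $g=\beta^{p-1}$ now gives

$$
\dot J_p\le(2p\nu-1)D_p+2\overline\nu D .\tag{12}
$$

To close this inequality, set $U=J_p-c_pW$ with $c_p=4^{1/2-p}\le1$. Then

$$
U-D_p=\big\langle B^{-1/2}(B^{p-1/2}-c_pI)x,\,y\big\rangle-c_pD .
$$

We have $0\le\beta^{p-1/2}-c_p\le\sqrt{1+4\lambda}-1\le2\min\{\lambda,\sqrt\lambda\}$. So each eigendirection contributes at most

$$
\beta^{-1/2}\big(2\sqrt\lambda\,|xv|+\lambda x^2\big)\le2d
$$

in absolute value to the inner product, and $|U-D_p|\le3D$. Lemma 2 gives $|\dot W|\le(1+\overline\nu)D$. Together with (12), this yields

$$
\dot U\le(2p\nu-1)U+9(1+\overline\nu)D .
$$

Because $2p\eta\le T$, the integral of $2p\nu-1$ over any interval is at most $2\eta$. Gronwall's inequality, (10) and (5) give

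$$
J_p(t)\le CH(t_*).\tag{13}
$$

**Step 3: One period at high frequency.** Let $F=\langle x,y\rangle=H-D_1$. From (3), $\dot F=\|v\|^2-\langle Kx,x\rangle$, so $2\langle Kx,x\rangle=D_1-\dot F$. Hence (9) gives

$$
\dot H\le(\overline\nu-1)(H-F)-\overline\nu\dot F .
$$

Multiply by $\varphi=\exp\int_{t_s}^t(1-\overline\nu)$ and integrate over the period, treating the last term by parts. The functions $\varphi^{\pm1}$ are bounded by $C$. The supremum and total variation of $\varphi\overline\nu$ are at most $C/\Delta$. Finally, $|F|\le W(t_s)/2$ by (5) and (10). Therefore every solution satisfies

$$
H(t_{s+1})\le e^{\overline\eta-T}H(t_s)+\frac{C_1}{\Delta}W(t_s),\qquad\text{where }\overline\eta<T .\tag{14}
$$

**Step 4: The power law.** Choose $L$ so that $\chi^2:=e^{\overline\eta-T}+C_1/L<1$. Split the state at time $t_s$ into its components in the eigenspaces of $B(t_s)$ with $\sqrt\beta>L/\Delta$ and with $\sqrt\beta\le L/\Delta$. Evolve the two parts separately.

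The first part has $W\le(\Delta/L)H$, so by (14) its norm $\sqrt H$ is multiplied by at most $\chi$. The second part has $H\le(L/\Delta)^{2(1-p)}J_p$, and by (9) its norm is multiplied by at most $e^\eta$. Thus

$$
\sqrt{H(t_{s+1})}\le\chi\sqrt{H(t_s)}+e^\eta(L/\Delta)^{1-p}\sqrt{J_p(t_s)} .
$$

Iterate this inequality and use (13). Combining the result with the direct bound $H\le\Omega^{2(1-p)}J_p$ gives

$$
\sqrt{H(t)}\le CM^{1-p}\sqrt{H(t_*)} .\tag{15}
$$

**Step 5: The bound in terms of $n$.** Choose a new $L>1$ such that $k_L:=1+2/(1+L)$ satisfies $k_L\overline\eta<T$. Let $\beta_1,\dots,\beta_{n-1}$ be the eigenvalues of $K_1+\frac14I$, and put

$$
S=\bigcup_i\,[\beta_i/L,\ \rho^2L\beta_i],\qquad g(\beta)=\exp\Big(\frac12\int_S\frac{du}{u+\beta}\Big).
$$

Then $1\le g\le(\rho L)^n$ on $(0,\infty)$. On the upper half-plane, $\arg g\in[-\pi/2,0]$. By the criterion stated before Lemma 1, $g$ is a Stieltjes function.

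By (7) and the min-max principle, every eigenvalue $\beta$ of $B(t)$ satisfies $[\beta/L,L\beta]\subset S$. Hence

$$
\frac12-\frac1{1+L}\le\frac{\beta|g'(\beta)|}{g(\beta)}=\frac12\int_S\frac{\beta\,du}{(u+\beta)^2}\le\frac12 .
$$

Lemma 1 and $D_g=J_g-\langle g(B)x,y\rangle$ now give

$$
\dot J_g\le(k_L\overline\nu-1)J_g+\tfrac12(\rho L)^nW .
$$

The coefficient of $J_g$ is periodic with negative mean. By (10), $H(t)\le J_g(t)\le C(\rho L)^nH(t_*)$.

**Step 6: Decay, inputs and jumps.** Combining (11) with either (14) or $H\le\Omega W$ gives

$$
H(t)\le CMe^{-c\mu(t-t_*)}H(t_*).
$$

So $\sqrt H$ contracts by a factor $e$ over every interval of length $C\ln(eM)/\mu$. Together with (15), this proves (8) for $f=0$. Variation of constants gives the input term.

For $\Delta=0$, fix the network and the set-points and let $\Delta\downarrow0$. The solutions converge, and the constants do not depend on $\Delta$. ∎

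The consensus constraint of [1] gives a second way to control the overshoot. It prevents the voltages from taking turns to rise.

**Corollary 1.** *Let $T>T_0$. Suppose that an admissible voltage has the form $V_i=\overline V+u/a_i$, with $\overline V>0$, one common signal $u$, and constants $a_i>0$. Then the overshoot is at most $C(\rho,T)$, for every network and every $0\le\Delta<T$.*

*Proof.* Let $\Delta>0$, and let bus $1$ have the smallest $a_i$. Since $\dot V_i/V_i=\dot u/(a_i\overline V+u)$, we have

$$
\dot K\preceq2\nu_+K,\qquad\nu_+:=\max\{\dot V_1/V_1,0\}\le\overline\nu .
$$

Over $k$ full periods, $\ln V_1$ has total variation at most $kh$ and net change at most $h$. So $\int\nu_+\le(k+1)h/2$ over those periods. As $T>h$, the integral of $2\nu_+-1$ over any interval is at most $5h$. Step 2 therefore applies with $p=1$ and with $\nu_+$ in place of $\nu$, and gives $H(t)\le CH(t_*)$. The case $\Delta=0$ follows as in Step 6. ∎

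### B. Ladder Networks Attaining the Bounds

We next construct networks that match Theorem 1. Each hold transfers an oscillation from one rung of a ladder to the next, and each ramp stiffens the rung that has just received it.

**Theorem 2.** *For all $T>0$, $0<\Delta<T$ and $m\ge5$,*

$$
\Gamma_{2m}(T,\Delta)\ge e^{(h-T)(m-4)/2},\qquad\Gamma_{2m}(T,0)\ge e^{(2h-T)(m-4)/2}.\tag{16}
$$

*If $T_0<T<2h$, there is $c=c(\rho,T)>0$ such that*

$$
\Gamma(T,\Delta)\ge c\,(T/\Delta)^{1-T/(2h)}\qquad\text{for all }0<\Delta<T.\tag{17}
$$

*These bounds already hold for the supremum over ladders with identical droop coefficients in which each voltage rises once and is otherwise constant.*

*Proof.* Put $T'=T-\Delta$ and $a=\pi/T'$. In Steps 1–3, implied constants depend only on $\rho$, $T$ and an upper bound for $a$.

Errors in the state are measured in the norm $\sqrt H$. By (9), this norm does not grow on a hold, and it grows by at most $\rho$ on a ramp or jump. Thus, within a period, an approximate solution $X$ differs from the exact solution with the same initial state by at most $\rho\int\|\ddot X+\dot X+KX\|$. We call the expression inside the norm the *residual*.

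**Step 1: The network.** For a large integer $N$, define

$$
N_0=N,\qquad N_j=\lfloor\rho N_{j-1}\rfloor-1,\qquad\gamma_j=a^2\big(N_j+\tfrac12\big),\qquad\Lambda_j=\tfrac14+a^2N_j^2+\gamma_j .
$$

Induction gives $\rho^j\big(N-\frac2{\rho-1}\big)\le N_j\le\rho^jN$, so we may assume $N_j\ge\rho^jN/2$. For $1\le j\le m$, define $k_j>0$ and $\rho_j>0$ by

$$
k_j=\Lambda_{j-1}-\gamma_{j-1}-\gamma_j/\rho,\qquad k_j\rho_j^2=\Lambda_j-\gamma_j-\rho\gamma_{j-1}.
$$

Then

$$
k_j(\rho^2-\rho_j^2)=\tfrac14(\rho^2-1)+a^2\big[\rho^2N_{j-1}^2-N_j^2-\rho(N_j-N_{j-1})\big].
$$

Since $1\le\rho N_{j-1}-N_j<2$ and $\rho<2$, the bracket is nonnegative and is $O(N_j)$. Hence, for large $N$, we have $1\le\rho_j\le\rho$ and $\rho_j=\rho-O(1/N_j)$.

Take buses $j$ and $j'$ for $1\le j\le m$, with all $r_i=1/\tau$. Join $j$ to $j'$ by a rung of weight $k_j/2$. For $j<m$, join $j$ to $j+1$ and $j'$ to $(j+1)'$ by lines of weight $c_j=\gamma_j/\rho$. Set $c_0=c_m=0$.

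Both ends of rung $j$ have the same voltage $V_j$. It rises from $1$ to $\rho_j$ on the ramp ending at $t_j$ and is otherwise constant.

The subspace $\{x_{j'}=-x_j\}\subset\mathcal X$ is invariant. We identify it isometrically with $\mathbb R^m$, with standard basis $e_1,\dots,e_m$. On it, $K$ is tridiagonal:

$$
K_{jj}=k_jV_j^2+c_{j-1}V_{j-1}V_j+c_jV_jV_{j+1},\qquad K_{j,j+1}=-c_jV_jV_{j+1}.
$$

For $z\in\mathbb C$, let the *packet* $Z_i^j(z)$ be the state

$$
x=\frac{\operatorname{Re}z}{aN_j}\,e_i,\qquad y=(\operatorname{Im}z)\,e_i .
$$

**Step 2: A hold moves a packet to the next rung.** Let $2\le j\le m-2$. On the hold starting at $t_j$, we have $V_i=\rho_i$ for $i\le j$ and $V_i=1$ for $i>j$. Substitution gives

$$
K_{jj}=\Lambda_j+O(1),\qquad K_{j+1,j+1}=\Lambda_j+O(1),\qquad K_{j,j+1}=-\gamma_j+O(1),
$$

$$
K_{j-1,j-1}=\rho^{-2}\Lambda_j+O(N_j),\qquad K_{j+2,j+2}=\rho^2\Lambda_j+O(N_j).
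$$

All off-diagonal entries in these four rows are $O(N_j)$. Set

$$
\lambda_+=\Lambda_j-\gamma_j=\tfrac14+a^2N_j^2,\qquad\lambda_-=\Lambda_j+\gamma_j=\tfrac14+a^2(N_j+1)^2,
$$

$$
\phi_\pm=e_j\pm e_{j+1}+\frac{K_{j-1,j}}{\lambda_\pm-K_{j-1,j-1}}\,e_{j-1}\pm\frac{K_{j+2,j+1}}{\lambda_\pm-K_{j+2,j+2}}\,e_{j+2}.
$$

The two fractions are $O(1/N_j)$. They make rows $j-1$ and $j+2$ of $(K-\lambda_\pm I)\phi_\pm$ vanish. The other rows are $O(1)$, and at most four of them are nonzero. Consequently, with local time $u=t-t_j$,

$$
X(u)=\frac{e^{-u/2}}{2aN_j}\operatorname{Re}\Big[z\big(e^{-\mathrm iaN_ju}\phi_++e^{-\mathrm ia(N_j+1)u}\phi_-\big)\Big]\tag{18}
$$

has residual $O(|z|/N_j)$. Up to an error $O(|z|/N_j)$, its state equals

$$
Z_j^j\big(ze^{-\mathrm iaN_ju}\big)\quad\text{for }0\le u\le\frac\pi{aN_j},\qquad
(-1)^{N_j}e^{-T'/2}Z_{j+1}^j(z)\quad\text{for }u=T'.\tag{19}
$$

The second expression uses $aT'=\pi$: the two phases end with opposite signs, so the $e_j$ components cancel.

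**Step 3: A short ramp amplifies by about $\rho$.** Let $z$ be real, and start the next ramp from $Z_{j+1}^j(z)$. In local time, the function $e^{-u/2}z\,e_{j+1}/(aN_j)$ has $y=0$ and residual $O(N_j|z|)$. So the ramp ends at

$$
Z_{j+1}^{j+1}\Big(\frac{N_{j+1}}{N_j}e^{-\Delta/2}z\Big)+O(N_j\Delta|z|).
$$

This is exact for $\Delta=0$. Combining it with Step 2, a full period acts on real $z$ by

$$
Z_j^j(z)\ \longmapsto\ Z_{j+1}^{j+1}\Big(\pm\frac{N_{j+1}}{N_j}e^{-T/2}z\Big)+O\big((N_j^{-1}+N_j\Delta)|z|\big).\tag{20}
$$

**Step 4: A long ramp amplifies by about $\sqrt\rho$.** Fix $m$ and $\Delta>0$, and let $N\to\infty$. Constants in this step may depend on $m$ and $\Delta$.

On the same ramp, the entries $K_{jj}$, $K_{j+1,j+1}$, $K_{j+2,j+2}$ equal $(aN\rho^j)^2$ times $1$, $\ell^2$, $\rho^2$, respectively, up to $O(N)$. The off-diagonal entries are $O(N)$. These estimates also hold after one or two time derivatives. Put $\varpi=(K_{j+1,j+1}-\frac14)^{1/2}$ and

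$$
\psi(u)=\frac{e^{-u/2}}{\sqrt{\varpi(0)\varpi(u)}}\operatorname{Re}\Big[z\exp\Big(-\mathrm i\int_0^u\varpi\Big)\Big].
$$

Then $\psi=O(|z|/N)$, $\dot\psi=O(|z|)$, and $\ddot\psi+\dot\psi+K_{j+1,j+1}\psi=O(|z|/N)$.

Fix a small $\varepsilon>0$. On $[0,\varepsilon]$ and $[\Delta-\varepsilon,\Delta]$ use the approximate solution $\psi e_{j+1}$, whose residual is $O(|z|)$. On $[\varepsilon,\Delta-\varepsilon]$ use $\psi\phi$, where

$$
\phi=e_{j+1}+\sum_{i\in\{j,\,j+2\}}\frac{K_{i,j+1}}{K_{j+1,j+1}-K_{ii}}\,e_i .
$$

On this interval $\ell$ is bounded away from $1$ and $\rho$. Hence $\phi-e_{j+1}$, $\dot\phi$ and $\ddot\phi$ are $O_\varepsilon(1/N)$, and $(K-K_{j+1,j+1}I)\phi=O_\varepsilon(1)$. The residual of $\psi\phi$, and the mismatches at the two junctions, are therefore $O_\varepsilon(|z|/N)$.

Let $N\to\infty$ and then $\varepsilon\to0$. The ramp acts by

$$
Z_{j+1}^j(z)\ \longmapsto\ Z_{j+1}^{j+1}(z')+o(|z|),\qquad|z'|=\sqrt\rho\,e^{-\Delta/2}|z| .\tag{21}
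$$

**Step 5: Proof of (16).** Start at $t_*=t_2+\pi/(2aN_2)$ with $x=0$ and $v=-e_2$. By (19), this state is within $O(1/N_2)$ of the state of (18) with $j=2$ and $z=1$.

Fix $m$ and let $N\to\infty$. Each error is amplified by at most $\rho^m$, so all errors tend to zero. At time $t_{m-2}$ the state is $Z_{m-2}^{m-2}(z)+o(1)$. For $\Delta=0$, (20) gives $|z|\to(\rho e^{-T/2})^{m-4}$. For $\Delta>0$, (19) and (21) give $|z|\to(\rho e^{-T})^{(m-4)/2}$.

By (19), within a further time $\pi/(aN_{m-2})$ the packet amplitude becomes purely imaginary. At that moment $\|v\|=|z|+o(1)$. This proves (16).

**Step 6: Proof of (17).** Here $m$ must grow as $\Delta\to0$, so we need error bounds that are uniform in $m$. Assume $\Delta\le T/2$. The constants of Steps 1–3 then depend only on $(\rho,T)$.

Let $q=\rho e^{-T/2}=\rho^{1-T/(2h)}>1$. By (9) and (5),

$$
\dot H\le(2\nu-1)H+W/2 .
$$

Since $T>T_0$, estimate (10) applies. Thus every solution satisfies $H(t_{k+1})\le q^2H(t_k)+CH(t_j)$ for $k\ge j$. Summing the geometric series gives

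$$
\sqrt{H(t_k)}\le Cq^{k-j}\sqrt{H(t_j)} .\tag{22}
$$

Use the initial state of Step 5. The packet amplitudes in (20) are $z_j=\pm(N_j/N_2)e^{-(j-2)T/2}$, and $\frac12q^{j-2}\le|z_j|\le q^{j-2}$. By (22), errors grow no faster than these amplitudes, up to a constant factor. At the final time used in Step 5, we therefore have

$$
\|v\|\ge q^{m-4}\Big[\frac12-C\sum_{j=2}^{m-2}\big(N_j^{-1}+N_j\Delta\big)\Big]
\ge q^{m-4}\Big[\frac12-\frac{C_2}N-C_2\rho^mN\Delta\Big].
$$

Fix $N=N(\rho,T)$ large enough for Steps 1–3 and for $C_2/N\le\frac18$. Let $m$ be the largest integer with $C_2\rho^mN\Delta\le\frac18$. If $m\ge5$, then $\|v\|\ge q^{m-4}/4$ and $\rho^m\ge c/\Delta$, which gives (17).

If $m<5$ or $\Delta>T/2$, then $\Delta$ is bounded below in terms of $(\rho,T)$. In that case (17) follows from $\Gamma\ge1$. ∎

### C. The Worst-Case Overshoot

Combining the two theorems gives the main result.

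**Theorem 3.** *Let $1<\rho\le1.4$ and $0\le\Delta<T$. All constants below depend only on $(\rho,T)$.*

*i) If $T<h$, then $\Gamma(T,\Delta)=\infty$.*

*ii) If $T_0<T<2h$, then (3) is exponentially stable for every network and every admissible voltage, and*

$$
c\Big(\frac T\Delta\Big)^{1-T/(2h)}\le\Gamma(T,\Delta)\le C\Big(\frac T\Delta\Big)^{1-T/(2h)}\quad(\Delta>0),\qquad
\Gamma_n(T,0)=e^{\Theta(n)}\quad(n\to\infty).
$$

*iii) If $T\ge2h$, then $\Gamma(T,\Delta)\le C$. Moreover, $\Gamma(T,0)$ is finite if and only if $T\ge2h$.*

*Proof.* For the upper bounds, apply Theorem 1 with $\sigma=0$. Use $T_0<2h$, $\|v\|^2\le2H$, and $H(t_*)=\|v(t_*)\|^2$ when $x(t_*)=0$. The lower bounds are (16) and (17). ∎

For a $\pm5\%$ band, $h$, $T_0$ and $2h$ are about $0.100\tau$, $0.117\tau$ and $0.200\tau$. At $T=0.15\tau$, the worst overshoot grows approximately as $(T/\Delta)^{1/4}$.

The ladders have very stiff lines. For $T>T_0$, Theorem 1 shows that a large overshoot requires a large $\Omega$. Theorem 3 therefore limits what can be certified uniformly over networks, and does not predict the behaviour of a typical feeder.

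**Remark.** In general, $T_0$ cannot be replaced by $h$ in part ii). Consider the classical switched oscillator [9], realized by two buses whose common voltage alternates between $1$ and $\rho$, with $\Delta=0$.

For an integer $k\ge3$, choose the line and $\rho$ so that the two damped frequencies are $\varpi_\pm=(2k\pm1)\pi/(2T)$. A hold maps $(x,y)$ to $\pm e^{-T/2}(y/\varpi,-\varpi x)$, so two holds have a multiplier of modulus $e^{-T}\varpi_+/\varpi_-$. On the other hand,

$$
\rho^2=\frac{\varpi_+^2+1/4}{\varpi_-^2+1/4}<\Big(\frac{\varpi_+}{\varpi_-}\Big)^2 .
$$

For $T$ slightly below $\ln\frac{2k+1}{2k-1}$, the system is thus unstable although $T>h$. By continuity of the multipliers, it remains unstable for small $\Delta>0$. In particular, the ISS estimate of [1, Theorem 4] needs a restriction on how the voltages vary.

## IV. Conclusion

For the lossless droop model with identical power filters and a band of ratio $\rho\le1.4$, we determined the order of the worst-case frequency overshoot under ramp-and-hold voltage updates, except when $h\le T\le T_0$ and $\Delta>0$. Without interpolation, a network-independent bound requires exactly $T\ge2\tau\ln\rho$. For narrow bands, any interpolation nearly halves this period, at an overshoot cost given by a sharp power of $T/\Delta$. A common input with positive gains achieves the same reduction with bounded overshoot. The excluded range, unequal filter constants and sinusoidal power flow remain open.

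## Appendix

### A. Supporting Lemmas

A *Stieltjes function* has the form

$$
g(\beta)=c_0+\int_{[0,\infty)}\frac{d\mathfrak m(u)}{\beta+u},
$$

where $c_0\ge0$, $\mathfrak m$ is a positive measure, and the integral converges for $\beta>0$. We use the following criterion [10, Ch. 7]. If $g$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, nonnegative on $(0,\infty)$, and has $\operatorname{Im}g\le0$ on the upper half-plane, then $g$ is a Stieltjes function. Examples are $\beta^{p-1}$ for $0<p\le1$.

**Lemma 1.** *Assume (7) and $f=0$. For every Stieltjes function $g$,*

$$
\dot J_g\le-D_g+2\overline\nu\,\langle K|g'|(B)y,y\rangle+2\nu\,\langle K(\beta g)'(B)x,x\rangle,\qquad\dot D_g\le2\overline\nu D_g .
$$

*Proof.* Since $|g'|=-g'$, both statements are linear in $g$. By (4), only the contribution of $\dot K$ needs a bound. For $g=1$ this is immediate from (7).

For $g(\beta)=1/(\beta+u)$, put $\mathcal R=(B+uI)^{-1}$, so that $\dot{\mathcal R}=-\mathcal R\dot K\mathcal R$. The three matrices in $J_g$ and $D_g$ are

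$$
g(B)=\mathcal R,\qquad Bg(B)=I-u\mathcal R,\qquad Kg(B)=I-(u+\tfrac14)\mathcal R .
$$

By (7), their derivatives are at most $2\overline\nu K\mathcal R^2$, $2\nu uK\mathcal R^2$ and $2\nu(u+\frac14)K\mathcal R^2$, respectively.

The first claim follows from $|g'|(B)=\mathcal R^2$ and $(\beta g)'(B)=u\mathcal R^2$. The second follows from $K\mathcal R\preceq I$, $(u+\frac14)\mathcal R\preceq I$ and $\nu\le\overline\nu$. ∎

**Lemma 2.** *Assume (7) and $f=0$. Then $|\dot W+D|\le\overline\nu D$.*

*Proof.* In the coordinates $(x,v)$, the system matrix and the matrix of the form $W$ are

$$
\mathbf A=\begin{bmatrix}0&I\\-K&-I\end{bmatrix},\qquad
\mathbf P=\begin{bmatrix}(K+\frac12I)B^{-1/2}&\frac12B^{-1/2}\\[2pt]\frac12B^{-1/2}&B^{-1/2}\end{bmatrix}.
$$

Define

$$
\mathbf P_0=\begin{bmatrix}I&0\\0&K^{-1}\end{bmatrix},\qquad
\mathbf P_1=\begin{bmatrix}I+K&I\\I&I\end{bmatrix}.
$$

Multiplication shows that $\mathbf P\mathbf P_0^{-1}\mathbf P=\mathbf P_1$. That is, $\mathbf P$ is the geometric mean [11] of $\mathbf P_0$ and $\mathbf P_1$.

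Write $\mathcal D(\mathbf Y)=-(\mathbf A^\top\mathbf Y+\mathbf Y\mathbf A)$. Then $\mathcal D(\mathbf P_0)=\operatorname{diag}(0,2K^{-1})$ and $\mathcal D(\mathbf P_1)=\operatorname{diag}(2K,0)$. Fix either sign. By (7),

$$
\mathbf Z_j:=\overline\nu\,\mathcal D(\mathbf P_j)\pm\dot{\mathbf P}_j\succeq0,\qquad j=0,1 .
$$

Let $\mathbf S=\mathbf P_0^{-1}\mathbf P$ and $\mathbf Z=\overline\nu\,\mathcal D(\mathbf P)\pm\dot{\mathbf P}$. The identity

$$
\mathbf S^\top\dot{\mathbf P}+\dot{\mathbf P}\mathbf S=\dot{\mathbf P}_1+\mathbf S^\top\dot{\mathbf P}_0\mathbf S
$$

follows by differentiating $\mathbf P\mathbf P_0^{-1}\mathbf P=\mathbf P_1$. The same identity holds with $\mathcal D$ in place of the time derivative, as one checks using $\mathbf P_0\mathbf S=\mathbf P$ and $\mathbf P\mathbf S=\mathbf P_1$. Therefore

$$
\mathbf S^\top\mathbf Z+\mathbf Z\mathbf S=\mathbf Z_1+\mathbf S^\top\mathbf Z_0\mathbf S\succeq0 .
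$$

The matrix $\mathbf S$ is a product of two positive definite matrices, so its eigenvalues are positive. Solving this Lyapunov equation gives

$$
\mathbf Z=\int_0^\infty e^{-u\mathbf S^\top}\big(\mathbf Z_1+\mathbf S^\top\mathbf Z_0\mathbf S\big)e^{-u\mathbf S}\,du\succeq0 .
$$

By (4), $\mathcal D(\mathbf P)$ is the matrix of $D$, and $\dot{\mathbf P}$ is the matrix of $\dot W+D$. The two choices of sign give the claim. ∎
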